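# Curvature Replaces Skewness: Local Modal Slopes with Fixed Bandwidths Span the Central Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local modal outer product of gradients (LMOPG) was proposed for finding directions of the central subspace (CS) that mean regression misses. Its rationale requires skewed errors, since under symmetric unimodal errors the conditional mode is the conditional mean. We ask what the method estimates when its bandwidths are held fixed. For normal predictors and under moment conditions, we prove that the local modal slopes span the entire CS whenever the regression mean is not affine. The slopes may be collected over a small open set of centres, bandwidth matrices and large response bandwidths. The errors may be symmetric, and a direction may enter only through conditional moments of arbitrarily high order. For sub-Gaussian conditional laws there is a dichotomy: either the fitted hyperplane is the same in all windows, or the slopes span the CS. In the latter case, $d$ randomly tuned local fits estimate a $d$-dimensional CS at the root-$n$ rate.

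**Keywords:** sufficient dimension reduction; central subspace; exhaustiveness; mode regression; fixed bandwidth.

## 1 Introduction

Let $Y$ be a real response and $X$ a $p$-dimensional predictor. Sufficient dimension reduction looks for a matrix $B_0$ with few columns such that
$$Y\perp\!\!\!\perp X\mid B_0^\top X .$$
The smallest such column space is the central subspace $\mathcal S_{Y|X}$ (Cook, 1998). Requiring only that $E(Y\mid X)$ be a function of $B_0^\top X$ gives the central mean subspace (Cook and Li, 2002), which can be strictly smaller. A method is *exhaustive* if its population target is all of $\mathcal S_{Y|X}$.

Inverse regression methods (Li, 1991; Cook and Weisberg, 1991; Li and Wang, 2007) are exhaustive under conditions on the first two moments of $X$ given $Y$. Among forward methods, the outer product of gradients (OPG) of Xia et al. (2002) targets the central mean subspace. Its exhaustive relatives replace the mean by a family of functionals that determines a distribution. Examples are Fourier transforms (Zhu and Zeng, 2006), density values (Xia, 2007), general characterizing families (Yin and Li, 2011) and quantiles (Kong and Xia, 2014).

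Li, Ding and Gao (2024) introduced LMOPG, which joins OPG to the modal regression of Yao, Lindsay and Li (2012) and Yao and Li (2014). Their motivating model is
$$Y=g(X)+\sigma(X)\varepsilon ,\qquad E\varepsilon=0. \tag{1}$$
If $\varepsilon$ has a nonzero mode, the conditional mode involves $\sigma$, and its gradient reveals the directions of $\sigma$. If $\varepsilon$ is symmetric and unimodal, the conditional mode equals $g$. This remains true after Gaussian smoothing of the response at any bandwidth (see Chacón and Fernández Serrano, 2024). The theory of Li, Ding and Gao sends both bandwidths to zero, so in the symmetric case its target is the central mean subspace. Their simulations, however, use the constant bandwidths 1, 7 and 8 on standardized data.

In this paper we ask which subspace the local modal slopes span when the bandwidths stay fixed. It turns out that skewed errors are then unnecessary. In a window of positive width, the lack of fit of a curved mean acts as an additional error, and in suitable windows this error is skewed. The smoothed mode of the total residual therefore responds to the shape of the true error. We prove that this effect detects *every* direction of the central subspace. Exhaustive root-$n$ estimators for normal predictors already exist (Zhu and Zeng, 2006). What is new is that a location criterion is exhaustive even when all its pointwise targets coincide with the mean.

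Several ingredients have precedents. That a misspecified linear fit to normal predictors has its slope in the index space goes back to Brillinger (1983) and Li and Duan (1989). Saidi and Kuchibhotla (2026) use this principle in local single-index fitting. Yao, Lindsay and Li (2012) hold the response bandwidth fixed, and Moriyama (2026) studies large bandwidth matrices in multi-index models. Allen and Kon (2014) recover moments recursively from a large-scale expansion of a Gaussian convolution, in the different problem of reconstructing a signal from its zero crossings. To our knowledge, no earlier result shows that modal slopes span the central subspace under symmetric errors.

Section 2 defines the method and Section 3 states its properties. Section 4 gives explicit examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Local modal outer-product gradients with fixed bandwidths

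### 2.1 The localized model

Let $X\sim N(\mu_X,\Sigma)$ with $\Sigma\succ0$, and let $Y$ have moments of all orders. Write $\tilde x=(1,x^\top)^\top$ and $\theta=(a,b^\top)^\top$. A *window* is a pair $w=(x_0,H)$ consisting of a centre and a positive definite bandwidth matrix. Its kernel is
$$K_w(x)=\exp\{-\tfrac12(x-x_0)^\top H^{-1}(x-x_0)\}.$$
With $\phi_{h_2}$ the $N(0,h_2^2)$ density, the local modal criterion for an i.i.d. sample is
$$L_n(\theta)=\frac1n\sum_{i=1}^nK_w(X_i)\,\phi_{h_2}(Y_i-\theta^\top\tilde X_i).$$
Up to normalization and the parametrization of the intercept, this is the criterion of Li, Ding and Gao (2024), who take $H$ diagonal.

Weighting by $K_w$ preserves the law of $Y$ given $X$ and changes the law of $X$ to $N(\mu,T)$, where
$$T=(\Sigma^{-1}+H^{-1})^{-1},\qquad \mu=T(\Sigma^{-1}\mu_X+H^{-1}x_0).$$
The map $w\mapsto(\mu,T)$ is an analytic diffeomorphism onto an open set. We write $\langle\cdot\rangle$ for expectation under the weighted law, and $\Pi$ for the least squares projection onto affine functions of $x$ under that law.

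Put
$$s=h_2^{-2},\qquad \psi_s(r)=re^{-sr^2/2},\qquad \rho_s(r)=\int_0^r\psi_s(t)\,dt.$$
Maximizing $EL_n$ is equivalent to minimizing $R(\theta)=\langle\rho_s(Y-\theta^\top\tilde X)\rangle$. The normal equations are
$$\big\langle\tilde x\,\Psi(\theta^\top\tilde x,x)\big\rangle=0,\qquad \Psi(y,x)=E\{\psi_s(Y-y)\mid X=x\}. \tag{2}$$
The Taylor series of $\Psi$ at $s=0$, which need not converge, is
$$\sum_{l\ge0}\frac{(-s/2)^l}{l!}\,E\{(Y-y)^{2l+1}\mid X=x\}. \tag{3}$$
As a formal power series, (3) has a unique root $y=m(x)=\sum_{l\ge0}m_l(x)s^l$. This root is the large-bandwidth expansion of the smoothed conditional mode. If $\nu_l(x)$ denotes the $l$th conditional central moment, then
$$m_0=E(Y\mid X=x),\qquad m_1=-\tfrac12\nu_3,\qquad m_2=\tfrac18\nu_5-\tfrac34\nu_2\nu_3 .$$
For symmetric conditional laws, $m_l=0$ for all $l\ge1$.

### 2.2 Methodology

Fix an open ball $\mathcal W$ of windows, as small as we like, with $H\succ0$ on its closure.

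**Lemma 1.** *There are $s_0>0$ and a closed ball $D\subset\mathbb R^{p+1}$ such that the following hold for $w\in\mathcal W$ and $0\le s<s_0$.*

*(i) The Hessian of $R$ is positive definite on $D$, and $R\ge R(0)+1$ outside the interior of $D$. Hence $R$ has a unique minimizer $\theta(w,s)$, which is its only stationary point in $D$.*

*(ii) The minimizer is infinitely differentiable up to $s=0$, and real analytic in $(w,s)$ for $s>0$.*

*(iii) Its slope $b(w,s)$ belongs to $\mathcal S_{Y|X}$.*

Let $\mathcal U=\mathcal W\times(0,s_0)$ and define
$$\mathcal S_{\rm mod}=\operatorname{Span}\{b(w,s):(w,s)\in\mathcal U\}.$$
By analyticity, every nonempty open subset of $\mathcal U$ gives the same span. Lemma 1 shows that $\mathcal S_{\rm mod}\subseteq\mathcal S_{Y|X}$, and our question is when equality holds. The space $\mathcal S_{\rm mod}$ is estimated by LMOPG with randomly drawn tuning parameters.

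**Algorithm 1 (fixed-bandwidth LMOPG).**

1. Independently of the data, draw $(w_j,s_j)$, $j=1,\dots,J$, independently from a density on $\mathcal U$.
2. For each $j$, start at $\theta=0$. Repeatedly replace $\theta$ by the least squares fit of $Y_i$ on $\tilde X_i$ with weights $K_{w_j}(X_i)\exp\{-s_j(Y_i-\theta^\top\tilde X_i)^2/2\}$. Let $\hat b_j$ be the limiting slope.
3. Form $\hat M=J^{-1}\sum_j\hat b_j\hat b_j^\top$, and let $\hat d$ be the number of its eigenvalues above $n^{-1/2}$.
4. Return the orthogonal projection $\hat P$ onto the $\hat d$ leading eigenvectors of $\hat M$.

Step 2 is the usual modal EM iteration.

## 3 Theoretical Properties

Let $\mathcal A$ be the algebra of continuous functions $f$ on $\mathbb R^p$ such that $|f(x)|\le Ce^{C\|x\|}$ for some $C=C(f)$. We use the following conditions.

(A1) $X$ is normal with a nonsingular covariance matrix.

(A2) Each conditional moment $\kappa_l(x)=E(Y^l\mid X=x)$ belongs to $\mathcal A$.

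(A3) For each $x$, the law of $Y$ given $X=x$ is determined by its moments.

We assume no differentiability in $x$, no conditional density and no unimodality. For bounded $Y$, (A2) and (A3) say only that the conditional law is weakly continuous in $x$.

**Theorem 1.** *Under (A1)–(A3), if at least one of the functions $m_0,m_1,\dots$ is not affine, then*
$$\mathcal S_{\rm mod}=\mathcal S_{Y|X}.$$
*In particular, equality holds whenever $E(Y\mid X=x)$ is not affine in $x$.*

The proof reduces to the following property of local least squares residuals.

**Lemma 2.** *Let $g\in\mathcal A$ be non-affine, and put $r=g-\Pi g$, a function that depends on $(\mu,T)$. Suppose that $f_0,f_1\in\mathcal A$ and $c\in\mathbb R$ satisfy*
$$\langle f_0+f_1r+cr^3\rangle=0\qquad\text{for all }\mu\in\mathbb R^p,\ T\succ0 .$$
*Then $c=0$, $f_1$ is affine and $f_0=0$.*

The next result describes the cases not covered by Theorem 1.

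**Theorem 2.** *Assume (A1)–(A3).*

*(i) Suppose that for each $x$ there is $c>0$ with $E(e^{cY^2}\mid X=x)<\infty$. If all the $m_l$ are affine, then $\theta(w,s)$ does not depend on $w$, and $\mathcal S_{\rm mod}=\operatorname{Span}\{\nabla m_l:l\ge0\}$. Consequently, if two windows give different fits at some $s$, then $\mathcal S_{\rm mod}=\mathcal S_{Y|X}$.*

*(ii) If $Y$ is bounded, then $\mathcal S_{\rm mod}$ is either $\{0\}$ or $\mathcal S_{Y|X}$.*

*(iii) In model (1), let $g,\sigma\in\mathcal A$, and let $\varepsilon$ be independent of $X$ with a moment generating function finite near zero. Then $\mathcal S_{\rm mod}=\mathcal S_{Y|X}$ unless $g$ is affine and $\varepsilon$ is symmetric. In that case $\mathcal S_{\rm mod}=\operatorname{Span}(\nabla g)$.*

Part (ii) also applies to a heavy-tailed response after a bounded, continuous, strictly increasing transformation, which leaves the central subspace unchanged.

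For the last theorem, let $P$ be the projection onto $\mathcal S_{Y|X}$ and $d$ its rank. Write $\theta_j=\theta(w_j,s_j)$, with slope $b_j$, and set
$$M=\frac1J\sum_jb_jb_j^\top,\qquad \Gamma_j=E\{K_{w_j}(X)\tilde X\tilde X^\top\psi_{s_j}'(Y-\theta_j^\top\tilde X)\}.$$
Let $\xi_1,\dots,\xi_J$ be centred and jointly normal, with the same joint covariance as the slope parts of the vectors $\Gamma_j^{-1}K_{w_j}(X)\tilde X\psi_{s_j}(Y-\theta_j^\top\tilde X)$.

**Theorem 3.** *Assume (A1)–(A3) and $\mathcal S_{\rm mod}=\mathcal S_{Y|X}$, and fix $J\ge d\ge1$. For almost every draw in step 1, $\operatorname{Span}(M)=\mathcal S_{Y|X}$. Given such a draw, with probability tending to one, each iteration in step 2 converges to the global maximizer of its criterion and $\hat d=d$. Moreover,*
$$\sqrt n(\hat P-P)\xrightarrow{L}\Xi+\Xi^\top,\qquad \Xi=(I-P)\Big(\frac1J\sum_j\xi_jb_j^\top\Big)M^+,$$
*where $M^+$ is the Moore–Penrose inverse.*

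## 4 Examples

In this section $X\sim N(0,I_p)$. The error $\varepsilon$ is independent of $X$, symmetric and sub-Gaussian, with variance one.

### 4.1 A direction that the conditional mode does not contain

Let $Y=X_1^2+X_2\varepsilon$, and use the spherical kernel $H=h_1^2I$. Then $T=\tau I$ with $\tau=h_1^2/(1+h_1^2)$. The least squares residual of the mean is $r=(x_1-\mu_1)^2-\tau$, and $\Pi r^3=8\tau^3$.

Write the fitted plane as $\Pi x_1^2+s\ell_1+s^2\ell_2+O(s^3)$. Equations (2) and (3) give
$$\ell_1=-\tfrac12\Pi(r^3+3x_2^2r)=-4\tau^3,$$
$$\ell_2=\Pi\big\{\tfrac32(r^2+x_2^2)\ell_1+\tfrac18(r^5+10r^3x_2^2+5rx_2^4E\varepsilon^4)\big\}.$$
The slope of $\ell_2$ in $x_2$ is $2\mu_2(-6\tau^3+10\tau^3)$. Using also the symmetry in $x_1-\mu_1$, we obtain
$$b=\big(2\mu_1,\ 8\tau^3\mu_2h_2^{-4}+O(h_2^{-6}),\ 0,\dots,0\big)^\top .$$
Here the original spherical criterion is exhaustive at a single bandwidth pair with $h_2$ large. The leading term in the second coordinate is a smoothing bias, and it vanishes as $h_1\to0$.

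### 4.2 Two hypotheses that cannot be dropped

*Nonlinearity.* For $Y=X_1+X_2\varepsilon$, Theorem 2(iii) gives $\mathcal S_{\rm mod}=\operatorname{Span}(e_1)$, although $d=2$.

*Non-diagonal bandwidth matrices.* Let $Y=X_1X_2+X_3\varepsilon$, let $H$ be diagonal, and put $z=x-\mu$. The residual from the least squares plane is $z_1z_2+x_3\varepsilon$. Changing the signs of $(z_1,\varepsilon)$, or of $(z_2,\varepsilon)$, preserves the weighted law and reverses this residual. The least squares plane therefore solves (2) for every $s$, so $b=(\mu_2,\mu_1,0,\dots,0)^\top$. Diagonal windows thus miss $e_3$, whereas Theorem 1 shows that arbitrarily small off-diagonal entries recover it.

## 5 Conclusion

Fixed bandwidths change the target of LMOPG. With vanishing bandwidths it estimates the directions of the conditional mode. With fixed bandwidths and normal predictors, any nonlinearity in the mean makes the pooled slopes span the central subspace, whether or not the errors are skewed. If $X$ has any known positive density $f_X$, the weights $K_w/f_X$ again produce a normal weighted law, in the spirit of Cook and Nachtsheim (1994). Theorems 1 and 2 then hold under (A2) and (A3) with the same proofs.

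The results are pointwise in the model. The threshold $s_0$ depends on the unknown distribution, and Section 4.1 shows that the smallest positive eigenvalue of $M$ can be small. We have run no simulations and make no claim about finite-sample efficiency. We also do not know whether one generic pair $(H,h_2)$, with only the centre varying, always suffices in Theorem 1.

## Appendix: Proofs of main results

### Proof of Lemma 1

The function $\rho_s(r)$ decreases in $s$, is at most $r^2/2$, and tends to $1/s$ as $|r|\to\infty$. Put $A=\sup_{\mathcal W}\langle Y^2\rangle/2$, so that $R(0)\le A$, and let $s_1=1/(A+2)$.

As $\|\theta\|\to\infty$, we have $|Y-\theta^\top\tilde X|\to\infty$ in probability, uniformly over $\mathcal W$. Hence there is a ball $D$ such that $R\ge A+1$ outside its interior for $s=s_1$. By monotonicity the same holds for all $s\le s_1$.

Every derivative of $\rho_s(r)$ in $(r,s)$ is bounded by a polynomial in $|r|$, uniformly in $0\le s\le s_1$. So $R$ is smooth up to $s=0$. As $s\to0$, its Hessian tends to $\langle\tilde x\tilde x^\top\rangle\succ0$ uniformly on $D\times\mathcal W$. This proves (i).

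For complex $s$ near a positive number and complex $\theta$, the modulus of $\exp\{-s(Y-\theta^\top\tilde x)^2/2\}$ is at most $\exp(C\|\operatorname{Im}\theta\|^2\|\tilde x\|^2)$. This bound is integrable when $\operatorname{Im}\theta$ is small, so $R$ is jointly analytic for $s>0$. The implicit function theorem gives (ii).

For a vector $v$, put $\zeta(x)=v^\top T^{-1}(x-\mu)$. For a fixed function $f$, differentiating the normal density gives
$$\langle\zeta f\rangle=\frac{d}{dt}\langle f(\cdot+tv)\rangle\Big|_{t=0}. \tag{4}$$
If $v\perp\mathcal S_{Y|X}$, then $\Psi(y,x+tv)=\Psi(y,x)$. Since $\zeta$ is affine, (2) and (4) yield
$$0=\langle\zeta\,\Psi(\theta^\top\tilde x,x)\rangle=v^\top b\,\langle\Psi_y(\theta^\top\tilde x,x)\rangle=-v^\top b\;\partial_a^2R .$$
As $\partial_a^2R>0$, this proves (iii). ∎

### Proof of Lemma 2

We first record a geometric fact.

**Lemma 3.** *Let $f,g$ be continuous on $\mathbb R^p$. If on every line at least one of them is affine, then one of them is affine on $\mathbb R^p$.*

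*Proof.* We use induction on $p$, the case $p=1$ being trivial. For $p\ge2$, the induction hypothesis shows that on each hyperplane $f$ or $g$ is affine. The hyperplanes on which $f$ is affine form a closed set. Let $\mathcal I_f$ be its interior, and define $\mathcal I_g$ likewise.

Take $V\in\mathcal I_f$, a point $x\in V$ and a direction $e$ parallel to $V$. Any line passing near $x$ with direction $e'$ near $e$ lies in a hyperplane near $V$. Thus $\partial_{e'}^2f=0$ near $x$, as a distribution, for an open set of $e'$. So $f$ is affine near $x$. Since $V$ is connected, $f$ agrees with one affine function on a neighbourhood of $V$.

Intersecting members of $\mathcal I_f$ give the same affine function, and two parallel members both meet a third. Hence there is an affine $\alpha$ with $f=\alpha$ on every member of $\mathcal I_f$. Similarly, there is an affine $\beta$ with $g=\beta$ on every member of $\mathcal I_g$.

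If neither function is affine, the hyperplanes meeting both $\{f\ne\alpha\}$ and $\{g\ne\beta\}$ form a nonempty open set disjoint from $\mathcal I_f\cup\mathcal I_g$. This open set is then covered by two relatively closed sets with empty interior, which is impossible. ∎

We now prove Lemma 2. Writing $x=\mu+T^{1/2}z$ and letting $Z\sim N(0,I_p)$, we have
$$\Pi g=Eg(\mu+T^{1/2}Z)+E\{g(\mu+T^{1/2}Z)Z\}^\top z .$$
By dominated convergence, we may let $T$ tend to a matrix of rank one. The hypothesis therefore holds for the restrictions of $f_0,f_1,g$ to any line, with the one-dimensional laws $N(\mu,\tau)$.

Fix a line. Put $G(\mu,\tau)=\langle g\rangle$ and $F(\mu,\tau)=\langle f_1+3cg^2\rangle$, and let primes denote derivatives in $\mu$. Then $\Pi g=G+G'(x-\mu)$. For any $f\in\mathcal A$,
$$\langle(x-\mu)f\rangle=\tau\langle f\rangle',\qquad\langle(x-\mu)^2f\rangle=\tau\langle f\rangle+\tau^2\langle f\rangle''.$$
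Expanding $r^3$, the hypothesis becomes
$$\langle f_0+f_1g+cg^3\rangle-(GF+\tau G'F')+c\,(2G^3+6\tau GG'^2+3\tau^2G'^2G'')=0. \tag{5}$$

Let $\square=\partial_\tau-\frac12\partial_\mu^2$. This operator annihilates every $\langle f\rangle$ and its derivatives in $\mu$. For such functions $A,B,C$, the product rule gives
$$\square(AB)=-A'B',\qquad\square(ABC)=-(A'B'C+A'BC'+AB'C').$$
Consequently,
$$\begin{aligned}
\square(GF+\tau G'F')&=-\tau G''F'',\\
\square(2G^3)&=-6GG'^2,\\
\square(6\tau GG'^2)&=6GG'^2-12\tau G'^2G''-6\tau GG''^2,\\
\square(3\tau^2G'^2G'')&=6\tau G'^2G''-3\tau^2G''^3-6\tau^2G'G''G'''.
\end{aligned}$$
Applying $\square$ to (5) gives an identity that factors:
$$\tau G''\big\{F''-c\,(6G'^2+6GG''+3\tau G''^2+6\tau G'G''')\big\}=0. \tag{6}$$

Choose a line on which $g$ is not affine. There $W=G''$ is analytic and not identically zero, so the expression in braces vanishes identically. Applying $\square$ to that expression gives
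$$c\,(W^2+\tau W'^2+2\tau WW'')=0. \tag{7}$$
Suppose $c\ne0$, and fix $\tau$ with $W(\cdot,\tau)\not\equiv0$. At a zero of $W$ of order $q\ge1$, the term of order $2q-2$ in (7) would be a nonzero multiple of $q^2+2q(q-1)$. So $W$ has no real zeros. By (7), $U=|W|^{3/2}$ satisfies $U''=-3U/(4\tau)$. It is then positive and strictly concave on $\mathbb R$, which is impossible. Hence $c=0$.

Now (6) reads $G''F''=0$ on every line. By analyticity, $g$ or $f_1$ is affine on each line, and Lemma 3 shows that $f_1$ is affine. Then $\langle f_1r\rangle=0$, so $\langle f_0\rangle=0$ for all $(\mu,T)$. Letting $T\to0$ gives $f_0=0$. ∎

### Proof of Theorem 1

Fix a unit vector $v\perp\mathcal S_{\rm mod}$. Call $f$ *invariant* if $f(x+tv)=f(x)$ for all $x$ and $t$. By (A3) and Lemma 1(iii), it suffices to show that every $\kappa_l$ is invariant.

All series in this proof are formal, and $\Psi$ stands for (3). A subscript on $m$, $\lambda$ or $\theta$ denotes a coefficient in $s$, and a dot denotes $\partial_s$. The symbol $O(s^l)$ means divisibility by $s^l$, with $s^\infty=0$.

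For every $\mu\in\mathbb R^p$ and $T\succ0$, equation (2) has a unique formal solution $\theta=\sum_l\theta_ls^l$. Each $\theta_l$ is obtained recursively by inverting $\langle\tilde x\tilde x^\top\rangle$, and is analytic in $(\mu,T)$. For windows in $\mathcal W$, this solution is the Taylor series of $\theta(w,s)$. By analytic continuation,
$$v^\top b=0\quad\text{as a formal series, for all }\mu\in\mathbb R^p,\ T\succ0. \tag{8}$$

**Step 1: factorization at the mode.** At $s=0$ we have $\Psi=\kappa_1-y$. We can therefore write
$$\Psi(y,x)=e^{\lambda}\,C(m-y),\qquad C(u)=u+\sum_{l\ge2}c_lu^l,$$
where $\lambda$ and the $c_l$, $l\ge2$, are series with coefficients in $\mathcal A$ and no constant term. Only finitely many $c_l$ contribute to each power of $s$. Comparing coefficients in $\Psi(m,x)=0$ and $e^\lambda=-\Psi_y(m,x)$ gives
$$\begin{aligned}
m_l&=\frac{(-1/2)^l}{l!}\,\kappa_{2l+1}+\text{a polynomial in }\kappa_1,\dots,\kappa_{2l}&&(l\ge0),\\
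\lambda_l&=(2l+1)\frac{(-1/2)^l}{l!}\,\kappa_{2l}+\text{a polynomial in }\kappa_1,\dots,\kappa_{2l-1}&&(l\ge1).
\end{aligned}\tag{9}$$
It is thus enough to prove that $m$ and $\lambda$ are invariant.

Define $\bar f(x)=f(x-(v^\top x)v)$ and $\delta f=f-\bar f$. The map $f\mapsto\bar f$ is an algebra homomorphism of $\mathcal A$, and we apply it coefficientwise to series. A function is invariant exactly when $\delta f=0$, and $\delta f$ always vanishes on $v^\perp$. Define four indices, with $\min\emptyset=\infty$:
$$\begin{aligned}
k&=\min\{l:m_l\text{ is not affine}\},&j&=\min\{l:\delta m_l\ne0\},\\
i&=\min\{l:\delta\lambda_l\ne0\},&i'&=\min\{l:\delta\lambda_l\text{ is not a polynomial of degree}\le2\}.
\end{aligned}$$
Then $k<\infty$ and $1\le i\le i'$. Assume for a contradiction that $\min(i,j)<\infty$.

The Gaussian score satisfies $\frac12\Psi_{yy}=-s^2\dot\Psi-\frac32s\Psi$, which is the heat equation in the time variable $1/s$. With $c_0=0$ and $c_1=1$, this becomes
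$$\binom{l+2}{2}c_{l+2}=-s^2\{\dot c_l+\dot\lambda c_l+(l+1)\dot m\,c_{l+1}\}-\tfrac32sc_l .$$
In particular, $c_2=-s^2\dot m$ and $c_3=-\frac12s-\frac13s^2\dot\lambda+\frac23s^4\dot m^2$. Induction on $l$, using $c_l=O(s)$ for $l\ge2$, gives
$$\begin{aligned}
\delta c_2&=O(s^{j+1}),\\
\delta c_3&=-\tfrac i3\,\delta\lambda_i\,s^{i+1}+O(s^{i+2})+O(s^{j+1}),\\
\delta c_l&=O(s^{i+2})+O(s^{j+1})\qquad(l\ge4).
\end{aligned}\tag{10}$$
Here and below, terms with an infinite index are omitted.

**Step 2: absorbing quadratic terms into the window.** Put $\pi=\sum_{l<i'}\delta\lambda_ls^l$. Its coefficients are polynomials of degree at most two, and $\pi=O(s)$.

Write a normal density as a multiple of $e^{\omega(x)}$, where $\omega$ ranges over an open set of quadratic polynomials. Equations (2) and (8) hold identically in $\omega$, with smooth coefficients. We may therefore replace $\omega$ by $\omega-\pi$ and expand in $s$. Each order involves only a finite truncation of $\pi$. The resulting series $\theta^*(\omega)=\theta(\omega-\pi)$ satisfies
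$$\big\langle\tilde x\,e^{\lambda-\pi}C(u)\big\rangle=0,\qquad v^\top b^*=0,\qquad\text{where }u=m-\theta^{*\top}\tilde x. \tag{11}$$

We have $e^{\lambda-\pi}C(u)=u\{1+O(s)\}$. So if $u=O(s^l)$, equation (11) shows that its coefficient of $s^l$ is $m_l-\Pi m_l$. By induction and the definition of $k$,
$$u=s^kr+O(s^{k+1}),\qquad r=m_k-\Pi m_k. \tag{12}$$

**Step 3: the first term that is not invariant.** Since $v^\top b^*=0$, we have $u-\bar u=\delta m$. The series $e^{\bar\lambda}\bar C(\bar u)$ is invariant, so its product with $\zeta$ has mean zero by (4). The same holds for $e^{\lambda-\pi}C(u)$ by (11). The difference of the two series is
$$e^{\bar\lambda}\{\bar C(u)-\bar C(\bar u)\}+(e^{\lambda-\pi}-e^{\bar\lambda})\,C(u)+e^{\bar\lambda}\sum_{l\ge2}(\delta c_l)\,u^l .$$
By (10) and (12), these three terms are, respectively,
$$\begin{gathered}
s^j\,\delta m_j+O(s^{j+1}),\\
s^{i'+k}\,\delta\lambda_{i'}\,r+O(s^{i'+k+1}),\\
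-\tfrac i3\,s^{i+1+3k}\,\delta\lambda_i\,r^3+O(s^{i+2+3k})+O(s^{j+1}).
\end{gathered}$$
Let $N=\min(j,\ i'+k,\ i+1+3k)$, which is finite. The coefficient of $s^N$ gives
$$\big\langle\zeta\,(f_0+f_1r+f_3r^3)\big\rangle=0\qquad\text{for all }(\mu,T). \tag{13}$$
Here $f_0=\delta m_j$ if $N=j$, $f_1=\delta\lambda_{i'}$ if $N=i'+k$, and $f_3=-\frac i3\delta\lambda_i$ if $N=i+1+3k$. Each is zero otherwise. These functions do not depend on $(\mu,T)$, they vanish on $v^\perp$, and at least one is not identically zero.

**Step 4: all three functions vanish.** Suppose first that $j\le k$. Then $N=j$ and $f_1=f_3=0$. By (4) and (13), $\langle f_0\rangle$ is unchanged when $\mu$ moves along $v$. Letting $T\to0$ shows that $f_0$ is invariant, hence zero. This is a contradiction.

So $j>k$, and $m_k$ is invariant. The formula
$$\Pi m_k=\langle m_k\rangle+(x-\mu)^\top\nabla_\mu\langle m_k\rangle$$
shows that $r$ is invariant. It also shows that $r$, as a function of $x$, is unchanged when $\mu$ is replaced by $\mu+tv$. Applying (4) and (13) at the means $\mu+tv$, we find that
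$$\big\langle f_0(\cdot+tv)+f_1(\cdot+tv)\,r+f_3(\cdot+tv)\,r^3\big\rangle\quad\text{does not depend on }t. \tag{14}$$

Suppose $f_3\ne0$. Then $N=i+1+3k$, which forces $i<i'$ and $i<j$. The first inequality shows that $f_3$ is a polynomial of degree at most two. The second, with (9), shows that $\kappa_1,\dots,\kappa_{2i-1}$ are invariant and that
$$\kappa_{2i}=\bar\kappa_{2i}+\gamma f_3\quad\text{for a constant }\gamma\ne0.$$
If the constant $\partial_v^2f_3$ were zero, then $\kappa_{2i}$ would be affine and nonnegative on each line parallel to $v$. It would be constant on those lines, giving $f_3=0$. So $\partial_v^2f_3\ne0$. The second difference of (14) at $t=0,1,2$ now contradicts Lemma 2, with $g=m_k$ and $c=\partial_v^2f_3$. Hence $f_3=0$.

Next apply Lemma 2 to the first differences of (14). It shows that $f_0$ is invariant, so $f_0=0$. It also shows that $f_1(\cdot+tv)-f_1$ is affine for every $t$. Thus the distribution $\partial_vf_1$ has zero Hessian and is an affine function. Since $f_1$ vanishes on $v^\perp$, it is a polynomial of degree at most two. The definition of $i'$ then forces $f_1=0$.

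All three functions vanish, contrary to Step 3. Therefore $i=j=\infty$, and every $\kappa_l$ is invariant by (9). ∎

### Proof of Theorem 2

Suppose that all the $m_l$ are affine, say $m_l=\vartheta_l^\top\tilde x$. Then $\vartheta(s)=\sum_l\vartheta_ls^l$ is the formal solution of (2) for every window. The vectors $\nabla m_l$ are thus Taylor coefficients of $b(w,s)$, and
$$\nabla m_l\in\mathcal S_{\rm mod}\qquad(l\ge0). \tag{15}$$

(i) For each $x$, the function $\Psi$ in (2) is now analytic in $(y,s)$ near $(\kappa_1(x),0)$. By the implicit function theorem, the series $m(x)$ converges near $s=0$. Using $p+1$ affinely independent points $x$, we see that $\vartheta(s)$ converges on some interval $|s|<s_2$.

For each $x$, the function $s\mapsto\Psi(\vartheta(s)^\top\tilde x,x)$ is analytic on $(0,s_2)$ and vanishes near zero, so it vanishes throughout. Thus $\vartheta(s)$ solves (2) for every window. For small $s$ it lies in $D$, and therefore equals $\theta(w,s)$. By analyticity, throughout $\mathcal U$ the fit is independent of $w$ and its slope lies in $\operatorname{Span}\{\nabla m_l\}$. Together with (15) and Theorem 1, this proves (i).

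(ii) By (9), each $m_l$ is bounded, so it is affine only if it is constant. Apply (i) and Theorem 1.

(iii) Here $m_0=g$, so Theorem 1 applies if $g$ is not affine. If $\varepsilon$ is asymmetric, it has a first nonzero odd moment, of order $2l+1\ge3$. By (3), $m_l$ is a nonzero multiple of $\sigma^{2l+1}$. Either Theorem 1 applies or (15) holds. In the latter case $g$ and $\sigma^{2l+1}$ depend on $x$ only through its projection onto $\mathcal S_{\rm mod}$. The same is then true of $\sigma$, so $\mathcal S_{Y|X}\subseteq\mathcal S_{\rm mod}$.

If $g$ is affine and $\varepsilon$ is symmetric, the plane $g$ solves (2) for every $s$. It is the minimizer at $s=0$, so its coefficient vector lies in $D$. By Lemma 1(i), it is the minimizer throughout $\mathcal U$. ∎

### Proof of Theorem 3

Suppose that $b_1,\dots,b_j$ span a proper subspace of $\mathcal S_{\rm mod}$, and take a nonzero $v\in\mathcal S_{\rm mod}$ orthogonal to them. The function $v^\top b(w,s)$ is analytic and not identically zero on the connected set $\mathcal U$, so its zero set is null. The next draw therefore increases the rank almost surely. Hence $\operatorname{Span}(M)=\mathcal S_{Y|X}$ when $J\ge d$.

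Fix the draw and one pair $(w,s)$ in it. The functions $K_w(x)\rho_s(y-\theta^\top\tilde x)$, $\theta\in\mathbb R^{p+1}$, form a Glivenko–Cantelli class. Indeed, $\rho_s$ is a bounded monotone function of $|r|$, and slabs form a VC class. Their derivatives in $\theta$ up to order three are uniformly bounded. By Lemma 1(i), with probability tending to one, the empirical risk is strictly convex on $D$ and is larger outside the interior of $D$ than at $0$.

Since $\rho_s(r)$ is concave in $r^2$, each update in step 2 minimizes a strictly convex quadratic majorant of the empirical risk. The update is continuous in $\theta$, and it strictly decreases the risk unless $\theta$ is stationary. On the event above, the iterates therefore stay in $D$ and all their limit points are stationary. They converge to the unique global minimizer $\hat\theta$.

Uniform convergence gives consistency, and Taylor expansion of the normal equations gives
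$$\sqrt n(\hat\theta_j-\theta_j)=\frac1{\sqrt n}\sum_{i=1}^n\Gamma_j^{-1}K_{w_j}(X_i)\tilde X_i\,\psi_{s_j}(Y_i-\theta_j^\top\tilde X_i)+o_p(1).$$
So the vectors $\sqrt n(\hat b_j-b_j)$ converge jointly in law to the $\xi_j$.

Since $(I-P)b_j=0$, the last $p-d$ eigenvalues of $\hat M$ are $O_p(n^{-1})$. The first $d$ have positive limits, so $\Pr(\hat d=d)\to1$. At $M$, the derivative of the projection onto the $d$ leading eigenvectors in a symmetric direction $\Delta$ is
$$(I-P)\Delta M^++M^+\Delta(I-P).$$
The delta method completes the proof. ∎
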